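# OPAL: The Round Complexity of Decentralized Bilevel Optimization with Randomly Placed Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for decentralized optimization put the two halves of a hard problem at opposite ends of the network. In applications such as multi-agent meta-learning, tasks are often assigned without regard to the topology. We determine how much this helps for nonconvex problems with dimension-free guarantees. Let $m$ arbitrary tasks be assigned to the agents by a random permutation, and let $T\asymp 1/\epsilon$ be the iteration count of centralized gradient descent. We prove three results.

i) On every connected graph, random placement stops helping once $T\ge m\,\mathrm{polylog}(m)$. The optimal number of rounds is then $\tilde\Theta(\bar DT)$, where $\bar D$ is the average distance.

ii) Below this threshold it helps polynomially, and we find the optimal rate on lattices of every fixed dimension. It is $\tilde\Theta(m+T^2)$ on the ring and $\tilde\Theta(\sqrt m+T^{7/4}m^{-1/4})$ on the planar grid.

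iii) An algorithm called OPAL (ordered polling along a layout) attains these rates for stochastic bilevel problems, using $\tilde O(\epsilon^{-3/2}+m\epsilon^{-1})$ samples per agent.

The lower bounds hold for randomized algorithms with unlimited message sizes. They use a fixed smooth objective that records which agents an algorithm consults and plays the cut–matching game against it.

## I. Introduction

Qiu et al. [1] study $m$ agents, joined by a connected graph $\mathcal G$, that cooperate to solve

$$
\min_x\ l(x)=\frac1m\sum_{i=1}^m l_i(x),\qquad l_i(x)=f_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_y g_i(x,y). \tag{1}
$$

We call $(f_i,g_i)$ a *task*. Each agent has stochastic access to one task. The DIAMOND algorithm of [1] reaches squared gradient norm $\epsilon$ with $\tilde O(\epsilon^{-3/2})$ samples and rounds. Its step sizes shrink as the graph becomes less connected. Yet in the experiments of [1], where the graph is drawn at random, connectivity made little difference.

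This raises a basic question: does the cost of a poorly connected network survive when tasks are placed independently of the graph? Known lower bounds have order $DT$, where $D$ is the diameter, but they let an adversary decide which agent holds which task. Answering the question involves two difficulties.

- *Are nearby agents a fair sample?* On a planar grid with random placement, a ball of radius $j$ holds about $j^2$ random tasks. It therefore estimates a network average to accuracy $1/j$. Nested variance reduction needs that accuracy only once every $j$ steps, which suggests that $\tilde O(D+T)$ rounds suffice. However, the iterates come to depend on the tasks already consulted. We show that this prediction is false.
- *Can idle agents keep their lower-level solutions current?* A method that consults only nearby agents leaves most agents idle. Re-solving the lower-level problem at every request can cost $\epsilon^{-2}$ samples in total.

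Our main results are the following optimal round counts, each up to powers of $\log m$.

| Network | Worst placement | Random placement |
|---|---|---|
| Ring | $mT$ | $m+\min\{T^2,\ mT\}$ |
| Planar grid | $\sqrt m\,T$ | $\sqrt m+\min\{T^{7/4}m^{-1/4},\ \sqrt m\,T\}$ |
| Any connected graph, $T\ge m\,\mathrm{polylog}(m)$ | $\bar DT$ | $\bar DT$ |

- Random placement gives a polynomial gain only when there are more agents than iterations. One distribution of task families is hard for every graph and every placement at once.
- The lower bounds hold even for noiseless single-level problems. The upper bounds hold for stochastic bilevel problems and keep the sample exponent $3/2$ of [1].

Two limits should be stated at the outset. The hard instances have at least exponential dimension, so the results concern dimension-free guarantees, such as the one in [1]. For $T<m$, we prove bounds on every graph but show that they match only on lattices.

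Section II reviews related work and Section III gives the model. Section IV presents OPAL, Section V states and proves the results, and Section VI concludes.

## II. Related Work

**1) Distributed Bilevel Optimization.** INTERACT [2] solves (1) in $O(\epsilon^{-1})$ rounds with full local gradients, and DIAMOND [1] removes the dependence on dataset size. Both bounds hide network factors. With a server, Li et al. [3] obtain $O(\epsilon^{-1})$ rounds and $O(\epsilon^{-3/2})$ samples.

**2) Round Lower Bounds and Random Data.** Splitting a hard chain between machines goes back to [4], [5] for convex problems and [6], [7] for nonconvex ones. Tyurin [8] treats arbitrary graphs with limited bandwidth. For heterogeneous objectives, these works choose where the pieces lie. Randomly distributed data is known to reduce communication in convex statistical problems [9], [10]. We know of no published characterization for arbitrary nonconvex tasks under random placement.

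**3) Techniques We Build On.** OPAL uses normalized steps [11] and nested variance reduction [12], in the binary-tree form of [13]. Its local tracker combines the momentum estimator of [14] with a linear-system variable as in [15].

Hiding a chain by a random rotation is standard [16]. Peng et al. [17] showed how one stage of a chain can require $K$ individually smooth components at the cost of $\sqrt K$ iterations. Our stages also record which components were used. Related ideas appear in adaptive data analysis [18] and in constructions that store a training set in the iterates [19]. The cut–matching strategy is due to Khandekar, Rao and Vazirani [20]. Lemma 5 uses envelope smoothing in the style of [21].

## III. System Model and Problem Formulation

The graph $\mathcal G$ has $m\ge2$ vertices and hop distance $\mathrm{dist}$. Define

$$
\bar D(n)=\min_{|S|=n}\frac1{n^2}\sum_{v,v'\in S}\mathrm{dist}(v,v'),\qquad \bar D=\bar D(m),\qquad \Lambda=\lceil\log_2m\rceil+1 .
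$$

Summing distances from the two ends of a diameter shows that $D\le m\bar D$.

A *placement* is a bijection from tasks to vertices. Under *random placement*, the tasks are fixed first and the bijection is uniform. Tasks drawn i.i.d. are randomly placed once we condition on their multiset.

An algorithm may know $\mathcal G$ and use shared randomness. In each round, neighbors exchange arbitrary messages. Before, between and after the rounds, each agent may query its own task. A query returns sample values and gradients of $f_i$ and $g_i$, and sample second derivatives of $g_i$. As in [1], one sample may be evaluated at two points. The holder of task $i$ outputs $(x_i,y_i)$, and $\bar x$ is the mean of the $x_i$.

**Definition 1** ($\epsilon$-Stationarity [1]). The output is $\epsilon$-stationary if

$$
\mathbb E\Big[\|\nabla l(\bar x)\|^2+\sum_i\|y_i-y_i^*(x_i)\|^2+\frac1m\sum_i\|x_i-\bar x\|^2\Big]\le\epsilon .
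$$

The expectation includes the placement when it is random.

**Definition 2** (Round Complexity). $R^*$ is the least number of rounds with which some algorithm reaches $\epsilon$-stationarity under random placement, for all tasks satisfying Assumption 1 below, in all dimensions. Each agent's query budget $Q$ may be any finite number that does not depend on the dimension.

## IV. The OPAL Algorithm

Let $L,\mu,\Delta$ be as in Assumption 1. For a small constant $c>0$, set

$$
\eta=c\sqrt\epsilon/\Lambda,\qquad N=\lceil16\Delta/(\eta\sqrt\epsilon)\rceil .
$$

Let $j(t)$ be the largest power of two dividing $t$. One agent at a time, the *leader*, holds the iterate. When polled at $x$, the holder of task $i$ returns an estimate $p_i(x)$ of $\nabla l_i(x)$.

**Algorithm 1 (OPAL).** Start at $x_0=0$. For $t=0,\dots,N-1$:

1. If $2^\Lambda$ divides $t$, poll every agent and set $u_t=\frac1m\sum_ip_i(x_t)$.
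2. Otherwise let $j=j(t)$, poll the tasks with weight $w_{t,i}>0$, and set
$$u_t=u_{t-j}+\sum_iw_{t,i}\big(p_i(x_t)-p_i(x_{t-j})\big). \tag{2}$$
3. Set $x_{t+1}=x_t-\eta u_t/\|u_t\|$, with no move if $u_t=0$.

Choose $\hat t$ uniformly among the $\lceil N/2\rceil$ indices with smallest $\|u_t\|$, and broadcast $x_{\hat t}$. Each agent outputs this point and computes $y_i$ by local SGD on $g_i(x_{\hat t},\cdot)$.

It remains to specify the local estimates and two choices of weights.

**1) Lazy Local Tracking.** Drop the task index. Let $z=(y,y')$, and let $\Pi$ project onto the ball of radius $L/\mu$. For a sample $\xi$ of both levels, define $\Omega(x,z;\xi)=(\Theta,\Psi)$ by

$$
\Theta=\Big(y-\tfrac1L\nabla_yg,\ \big(I-\tfrac1L\nabla^2_{yy}g\big)\Pi y'+\tfrac1L\nabla_yf\Big),\qquad
\Psi=\nabla_xf-\nabla^2_{xy}g\,\Pi y' .
$$

The agent keeps a private point $\tilde x_n$. It starts from $\tilde x_0=0$, $z_0=0$ and $a_0=\Omega(0,0;\xi_0)$. With $\alpha=c_0\eta$ for a small constant $c_0$, it updates

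$$
\begin{aligned}
z_{n+1}&=z_n+\alpha(a_n^\Theta-z_n),\\
a_{n+1}&=\Omega(\tilde x_{n+1},z_{n+1};\xi_{n+1})+(1-\eta^2)\big(a_n-\Omega(\tilde x_n,z_n;\xi_{n+1})\big).
\end{aligned} \tag{3}
$$

It first performs $\Theta(\eta^{-2}\log(1/\eta))$ warm-up updates at $0$. Suppose it is at $x_t$ and is next asked about $x_{t'}$. It moves along the segment between them in $\lceil|t-t'|/\eta\rceil$ equal steps, applying (3) at each, and returns $a^\Psi$. Every step has length at most $\eta^2$. In (2), it visits $x_{t-j}$ and then $x_t$.

**2) Ball Polls.** The leader stays at a vertex of least average distance to the others. Set $w_{t,i}=1/m$ for tasks within distance $j(t)\bar D$ of the leader, and $w_{t,i}=0$ otherwise.

**3) Sampled Polls and Their Layout.** Fix an ordering $v_1,\dots,v_m$ of the vertices. We draw the entire sampling schedule first and then choose where in the network to run it.

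For every step $t$ that uses (2), draw $j(t)^2$ independent uniform *slots* from $[m]$. Call the step *fine* if $j(t)\le k_0:=\sqrt{m/N}$, and *coarse* otherwise. Discard a fine draw if its slot occurred in an earlier fine draw. Each remaining draw gives its slot weight $1/j(t)^2$.

List the slots without repetition in this order:

- the retained fine draws, in time order;
- the slots of coarse steps, by increasing $j(t)$;
- all remaining slots.

The $a$-th slot in the list stands for the task at $v_a$. The leader starts at $v_1$ and moves to the vertex of the latest retained fine draw.

## V. Theoretical Performance Analysis

The lower bound faces three obstacles.

**a) Unknown placement.** The objective must force long trips without knowing which tasks are far apart.

**b) Smooth memory.** It must remember which tasks were consulted, even when the algorithm mixes their gradients, and it must have no stationary points at ties.

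**c) Arbitrary queries.** Its gradients must not leak information about tasks that were not consulted.

### A. Main Results

**Assumption 1.** For every task and every sample:

- $\nabla f_i$, $\nabla_yg_i$, $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$ are $L$-Lipschitz, and $\|\nabla_yf_i\|\le L$;
- $g_i$ is twice continuously differentiable and $\mu$-strongly convex in $y$.

Sample derivatives are unbiased, and $\nabla_xf_i$ and $\nabla_yg_i$ have variance at most $\sigma^2$. Also, $\|y_i^*(0)\|\le L$ and $l(0)-\inf l\le\Delta$.

These are the conditions of [1] with the constants merged and the initial errors bounded. No similarity between tasks is assumed. They imply that each $\nabla l_i$ is Lipschitz with a constant $L_l$ depending only on $L$ and $\mu$ [22].

Throughout, constants $C$ may depend on $L,\mu,\sigma$ and may change from line to line. Set

$$
T=L\Delta/\epsilon,\qquad k=\max\{1,\sqrt{m/T}\}.
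$$

We assume that $\epsilon\le1$ and that $T$ exceeds a large constant. Tildes hide powers of $\Lambda$, and in sample counts also logarithms of $T$ and $1/\epsilon$. For an ordering of the vertices, let

$$
\omega(n)=\max\{\mathrm{dist}(v_a,v_b):|a-b|\le\lceil n\rceil\}.
$$

**Theorem 1** (Upper Bounds). *OPAL reaches $\epsilon$-stationarity with $\tilde O(\Delta\epsilon^{-3/2}+m\epsilon^{-1})$ samples per agent.*

*(a) With ball polls and any placement, it uses $\tilde O(D+\bar DT)$ rounds.*

*(b) With sampled polls, random placement and $T\le m$, the number of rounds is*

$$
\tilde O\Big(D+\max_{1\le j\le k}\frac Tj\,\omega(j^2)+\frac Tk\,\omega\Big(\frac mk\Big)\Big).
$$

The term $m\epsilon^{-1}$ appears only because Definition 1 sums the lower-level errors without dividing by $m$.

**Theorem 2** (Lower Bound for Every Placement). *Let $(n,\kappa)=(m,1)$, or let $\kappa$ be a power of two and $2\le n\le m/(2\kappa)$. Put $W=n\sqrt\kappa+m/\kappa$ and suppose that $T\ge C\Lambda^9W$. For every budget $Q$, there is a distribution over noiseless task families satisfying Assumption 1 with the following property. On every connected graph with $m$ vertices and under every placement, any algorithm with fewer than*

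$$
\frac TW\cdot\frac{n\,\bar D(n\kappa)}{C\Lambda^{11}}
$$

*rounds has $\mathbb E\|\nabla l(\bar x)\|^2\ge2\epsilon$. This holds even if the algorithm knows the placement.*

**Corollary 1** (Every Network). *If $T\ge Cm\Lambda^9$, then $R^*=\tilde\Theta(\bar DT)$ on every connected graph. The same rate holds under the worst placement.*

**Corollary 2** (Lattices). *Fix $\nu\ge1$. On the $\nu$-dimensional grid or torus whose side is a power of two,*

$$
R^*=\tilde\Theta\Big(m^{1/\nu}+T+\frac Tk\Big(\frac mk\Big)^{1/\nu}\Big).
$$

*Under the worst placement, the rate is $\tilde\Theta(m^{1/\nu}T)$.*

The cases $\nu=1,2$ give the first two rows of the table in Section I.

There is also a consequence for a single machine. A method that shuffles $m$ components once and then scans them cyclically is a token moving around a ring. For $T\ge Cm\Lambda^9$, any such method needs $\tilde\Omega(mT)$ component visits, whereas fresh sampling needs only $O(m+\sqrt m\,T)$ [11].

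### B. Proofs of the Main Results

Steps 1–2 prove Theorem 1, Steps 3–7 prove Theorem 2, and Step 8 proves the corollaries.

#### Step 1) Accuracy of lazy tracking

**Lemma 1.** *Given the polling schedule, each returned estimate satisfies $\mathbb E\|p_i(x_t)-\nabla l_i(x_t)\|^2\le C\eta^2$.*

*Proof.* Omitting $\xi$ denotes the mean over samples. Every sample map $\Omega$ is $C$-Lipschitz in $(x,z)$, and its variance is at most $C$.

The first component of $\Theta$ contracts in $y$ by the factor $1-\mu/L$. The second contracts in $y'$ by the same factor and is $C$-Lipschitz in $y$. Hence $\Theta(x,\cdot)$ is a $(1-\varrho)$-contraction, with $\varrho=\mu/(2L)$, in the norm $|z|=\|y\|+c_1\|y'\|$ for a small constant $c_1$. Its fixed point is

$$
z^*(x)=\big(y^*(x),\,[\nabla^2_{yy}g]^{-1}\nabla_yf\big).
$$

This point is $C$-Lipschitz in $x$, and $\Psi(x,z^*(x))=\nabla l_i(x)$.

Let $E_n=\mathbb E\|a_n-\Omega(\tilde x_n,z_n)\|^2$ and $Z_n=\mathbb E|z_n-z^*(\tilde x_n)|^2$. Both are initially at most $C$. The schedule is independent of the samples, and $\tilde x_{n+1}$ is determined before $\xi_{n+1}$ is drawn. The new noise in (3) therefore has conditional mean zero. Bounding its variance, and applying Young's inequality to the contraction, gives

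$$
\begin{aligned}
E_{n+1}&\le(1-\eta^2)E_n+C\eta^4+C\alpha^2(E_n+Z_n),\\
Z_{n+1}&\le(1-\alpha\varrho)Z_n+C\alpha E_n+C\eta^4/\alpha .
\end{aligned}
$$

Put $Y_n=E_n+(2C/\varrho)\alpha Z_n$. Choosing first $c_0$ and then $c$ small gives $Y_{n+1}\le(1-\eta^2/2)Y_n+C\eta^4$. Thus $E_n\le C\eta^2$ from the middle of the warm-up onward. The second recursion then gives $Z_n\le C\eta^2$ from the end of the warm-up onward. The claim follows because $\Psi$ is Lipschitz. ∎

#### Step 2) Proof of Theorem 1

For small $c$ we have $T\le N\le C\Lambda T$. At most $N/j$ steps have $j(t)=j$.

*Polling error.* Let $b_i=\nabla l_i(x_t)-\nabla l_i(x_{t-j})$, so that $\|b_i\|\le L_lj\eta$. We claim that

$$
\Big(\mathbb E\Big\|\sum_i(w_{t,i}-\tfrac1m)b_i\Big\|^2\Big)^{1/2}\le4L_l\eta. \tag{4}
$$

A ball poll misses at most a fraction $1/j$ of the tasks, by Markov's inequality. This gives (4).

For sampled polls, the map from slots to vertices depends only on the draws. The placement is uniform and independent of the draws. Hence the map from slots to *tasks* is also independent of the draws. Condition on this map. The draws at step $t$ are now independent uniform tasks, independent of the $b_i$. Before discarding, their average has root-mean-square error at most $L_l\eta$.

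There are at most $2Nk_0$ fine draws in total. Given the earlier draws, each is discarded with probability at most $2Nk_0/m=2/k_0\le2/j$. By comparison with a binomial variable, the discarded fraction at step $t$ has root mean square at most $3/j$. This proves (4).

*Descent.* Let $e_t=u_t-\nabla l(x_t)$. Unrolling (2) gives at most $\Lambda+1$ polls, each with total weight at most one. Lemma 1 and (4) give $\mathbb E\|e_t\|^2\le C\Lambda^2\eta^2=Cc^2\epsilon$. Smoothness gives

$$
l(x_{t+1})\le l(x_t)-\eta\|u_t\|+\eta\|e_t\|+L_l\eta^2/2 .
$$

Summing over $t$ and using the choice of $\hat t$, we obtain

$$
\|u_{\hat t}\|\le\frac2N\sum_t\|u_t\|\le\frac{\sqrt\epsilon}8+\frac2N\sum_t\|e_t\|+L_l\eta,
\qquad \mathbb E\|e_{\hat t}\|^2\le\frac2N\sum_t\mathbb E\|e_t\|^2 .
$$

For small $c$, it follows that $\mathbb E\|\nabla l(x_{\hat t})\|^2\le\epsilon/2$. Strongly convex SGD makes each lower-level error at most $\epsilon/(2m)$ with $\tilde O(m/\epsilon)$ samples. The consensus error is zero.

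*Samples.* The sequence of indices requested from one agent has total variation at most $N+2\sum_tj(t)=O(N\Lambda)$, where the sum is over steps using (2). Tracking thus costs $O(N\Lambda/\eta)+\tilde O(\eta^{-2})$ samples, as claimed.

*Rounds.* Full polls and the output step take $O(D+DN/m)$ rounds. Ball polls take at most $\sum_j(N/j)\,2j\bar D\le2N\Lambda\bar D$. This proves (a).

A fine step uses only the next $j^2$ positions of the ordering, so it takes $O(\omega(j^2))$ rounds. For a coarse step, the leader and all polled slots lie in the first $2Nj$ positions. Since $\omega$ is subadditive and $Nj\ge\sqrt{mT}=m/k$, each coarse value of $j$ costs

$$
O\Big(\frac Nj\,\omega(2Nj)\Big)=O\Big(\frac{N^2}{\sqrt{mT}}\,\omega(\sqrt{mT})\Big)=\tilde O\Big(\frac Tk\,\omega\Big(\frac mk\Big)\Big).
$$

This proves (b). ∎

#### Step 3) Questions that force long walks

A *question* is a list of disjoint nonempty classes $A_1,\dots,A_K\subseteq[m]$, where $K$ is a power of two. Its *price* is

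$$
\max_c\frac{m}{\sqrt K\,|A_c|}\ \ge1 .
$$

A *transversal* is a subset of $\bigcup_cA_c$ with at most one task from each class. An *answer* is a transversal of size at least $K/2$.

A *polling tree* of depth $H$ has nodes $h=(J_1,\dots,J_t)$ of depth $|h|=t\le H$. Each node of depth less than $H$ carries a question and has a child $hJ$ for every answer $J$. The price of the tree is the sum, over depths, of the largest price at that depth.

Given a graph and a placement, measure the distance between tasks by that between their holders. The *length* of a leaf $(J_1,\dots,J_H)$ is

$$
\max_{i_1\in J_1,\dots,i_H\in J_H}\ \sum_{t<H}\mathrm{dist}(i_t,i_{t+1}).
$$

**Proposition 1.** *Let a polling tree have price at most $T/(C\Lambda^6)$. For every $Q$, there is a distribution over noiseless task families satisfying Assumption 1 with the following property. Under any graph and placement, an algorithm whose number of rounds is below the length of every leaf has $\mathbb E\|\nabla l(\bar x)\|^2\ge2\epsilon$.*

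We prove this in Steps 4–7. First we build the tree.

**Lemma 2.** *For $(n,\kappa)$ as in Theorem 2, there is a tree of price at most $C\Lambda^3W$ whose leaves all have length at least $n\bar D(n\kappa)/(C\Lambda^2)$, under every graph and placement.*

*Proof. Forming groups.* If $(n,\kappa)=(m,1)$, let each task be a group. Otherwise ask $n$ questions. Before each one, at least $m/2$ tasks are ungrouped. From these, form $2\kappa$ classes of size $\lfloor m/(4\kappa)\rfloor\ge m/(8\kappa)$. Make $\kappa$ tasks of the answer into a new group. These questions have total price at most $6n\sqrt\kappa$.

*Matching groups.* Given two disjoint sides of $\lfloor n/2\rfloor$ groups, ask single-class questions that alternate between the sides. The class is the union of the unmatched groups on the current side. After each two questions, match the groups of the two named tasks.

With $n'$ groups unmatched on a side, the price is $m/(n'\kappa)$. A complete matching therefore has price $O(m\Lambda/\kappa)$.

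*Choosing the sides.* We follow [20]. Consider a walk on the groups that, for each matching in turn, moves to its partner with probability $1/2$. Let $p_g\in\mathbb R^n$ list the probabilities of being at group $g$ from each start, each reduced by $1/n$. Then $\sum_gp_g=0$. The potential $\mathcal E=\sum_g\|p_g\|^2$ is initially below $n$.

There is a vector $\zeta$ such that the numbers $u_g=\langle\zeta,p_g\rangle$ satisfy

$$
\sum_gu_g^2\ge\mathcal E/2,\qquad (u_g-u_{g'})^2\le C\Lambda\|p_g-p_{g'}\|^2\quad\text{for all }g,g'.
$$

Indeed, for standard Gaussian $\zeta$, the first event has probability at least $1/12$ by the Paley–Zygmund inequality. The second fails with probability below $1/12$ by a union bound.

Take as sides the groups with the lowest and the highest values of $u_g$, and let $u$ be their median. Any matching between the sides satisfies

$$
\sum_{\text{pairs}}(u_g-u_{g'})^2\ge\sum_g(u_g-u)^2\ge\sum_gu_g^2 .
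$$

It therefore lowers $\mathcal E$ by $\frac12\sum_{\text{pairs}}\|p_g-p_{g'}\|^2\ge\mathcal E/(C\Lambda)$. After a fixed number $r=O(\Lambda^2)$ of matchings, $\mathcal E\le1/(4n^2)$. Every transition probability is then at least $1/(2n)$. The total price is at most $C\Lambda^3W$.

*Length.* Fix a leaf. Let $\Sigma_1$ be the sum of the group diameters, and let $\Sigma_2$ be the sum of the distances between the named tasks of matched pairs. At each grouping question, choose independently a random endpoint of that group's diameter. The expected distance to the next chosen task is at least half of that diameter. So the leaf has length at least $\Sigma_1/2+\Sigma_2$.

Start the walk at a uniform group. It stays uniform, and it crosses each matched pair with probability $1/n$. Choose uniform tasks from its first and last groups. Their expected distance is at least $\bar D(n\kappa)/2$ by mixing. It is at most $((r+1)\Sigma_1+\Sigma_2)/n$ by the triangle inequality. The length bound follows. ∎

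Attaching a copy of a tree at every leaf adds the prices and the length bounds. Theorem 2 thus follows from Proposition 1, applied to $\lfloor T/(C\Lambda^9W)\rfloor$ stacked copies of this tree.

#### Step 4) From a tree to smooth functions

Let $w_t$ be the largest price at depth $t$, and let $W_0=\sum_tw_t$. Put $\lambda_t=\max_sw_s2^{-|t-s|}$ for $t<H$, and $\lambda_H=\lambda_{H-1}$. Then $\lambda_t\ge w_t\ge1$ for $t<H$, consecutive values differ by a factor of at most two, and $\sum_t\lambda_t\le6W_0$.

*Coordinates.* Each node $h$ has a scalar coordinate $x_h$. A point can thus hold several histories at once. Each non-leaf node also has vectors called *wires*, whose entries are labeled by transversals of its question. Fix such a node, with $K$ classes, and put $q=4\Lambda$.

- **Relay wires.** For each class $c$ and $0\le\ell\le\Lambda$, there is a wire $a^{c,\ell}\in\mathbb R^{A_c}$ of weight $1/K$. Entry $i$ has label $\{i\}$. Its inner product is
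$$\langle a,b\rangle_\ell=\sum_ia_ib_i+\gamma_\ell\Big(\sum_ia_i\Big)\Big(\sum_ib_i\Big),$$
where $\gamma_\ell=2^{-\ell}$ for $\ell<\Lambda$ and $\gamma_\Lambda=0$.
- **Counting wires.** For each dyadic interval $I\subseteq[K]$ with $|I|\ge2$, and each $1\le s\le q$, there is a Euclidean wire $z^{I,s}$ of weight $|I|/K$. Its labels are the transversals of the classes in $I$ that have size at least $s|I|/q$.

At the first relay level, the directions of different tasks are positively correlated, so averaging does not shrink them. At the last level they are orthogonal, so the task's identity is recorded. Since $\gamma_{\Lambda-1}\le1/m$,

$$
\tfrac12\|a\|_\ell^2\le\|a\|_{\ell+1}^2\le\|a\|_\ell^2 . \tag{5}
$$

We use two abbreviations: $z^{\{c\},q}=a^{c,\Lambda}$, and $z^{I,0}=x_h\mathbf e_\emptyset$ for every dyadic $I$. For singletons $I$, only $s\in\{0,q\}$ is defined.

Write $X_e$ for wire $e$ of a point $X$, and $p_e$ for its weight. Give the space $E$ of all points the Hilbert norm

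$$
\|X\|^2=\sum_h\lambda_{|h|}^2\Big(x_h^2+\sum_{e\text{ at }h}p_e\|X_e\|_e^2\Big).
$$

Gradients and projections refer to this norm. Let $\mathcal K$ be the compact convex set on which:

- all coordinates are nonnegative;
- $\|X_e\|_e\le x_h$ for each wire $e$ at $h$;
- $\sum_{|h|=t}x_h^2\le1$ for each depth $t$.

*Common reward.* Define $\Phi$ on $\mathcal K$ as $\lambda_0x_{\rm root}$ plus, for each non-leaf $h$, $\lambda_{|h|}$ times the sum of the following terms.

- **Relay.** $\frac1K\langle a^{c,\ell},a^{c,\ell+1}\rangle_{\ell+1}$, for all $c$ and $\ell<\Lambda$.
- **Merge.** For $I$ with halves $I',I''$, and all defined $s',s''$ with $s=\lfloor(s'+s'')/2\rfloor\ge1$,
$$\frac{|I|}K\Big(\frac{\langle z^{I,s},\,z^{I',s'}\otimes z^{I'',s''}\rangle}{x_h}+\frac{x_h^2}2\Big).$$
Here $(z'\otimes z'')_{J'\cup J''}=z'_{J'}z''_{J''}$. Each such union is a valid label and determines $J'$ and $J''$. The term is zero when $x_h=0$.
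- **Exit.** $\sum_Jz_J^{[K],s}x_{hJ}$, for every defined $s\ge q/2$.

The function $\Phi$ has three properties on $\mathcal K$.

First, all its partial derivatives are nonnegative. For the derivative of a merge term in $x_h$, this holds because the numerator is at most $x_h^3$.

Second, $0\le\Phi\le C\Lambda^3W_0$, since the coefficients at one node sum to $O(\Lambda^3)$.

Third, $\nabla\Phi$ is $C\Lambda^3$-Lipschitz. Without its coefficient, each term has a bounded Hessian in the interior of $\mathcal K$, because wires have norm at most $x_h$. Each wire occurs in $O(q)$ terms, with coefficients at most twice its weight. Each $x_h$ occurs in terms whose coefficients sum to $O(\Lambda^3)$. Summing these bounds and using $\lambda_t\ge1$ proves the claim in the interior, and it extends to $\mathcal K$ by continuity.

*Task functions.* Choose $\beta=C\Lambda^3\ge4$ to be at least twice this Lipschitz constant, and set

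$$
B(X)=\min_{P\in\mathcal K}\Big\{\frac\beta2\|X-P\|^2-\Phi(P)\Big\}.
$$

The unique minimizer $P(X)$ is the fixed point of the $\frac12$-contraction

$$
P\mapsto\Pi_{\mathcal K}\big(X+\nabla\Phi(P)/\beta\big). \tag{6}
$$

Thus $P(X)$ is 2-Lipschitz, and $\nabla B(X)=\beta(X-P(X))$ is $3\beta$-Lipschitz. Define

$$
F_i(X)=B(X)-\sum_{(h,c):\,i\in A_{h,c}}\frac{\lambda_{|h|}\,m}{K_h|A_{h,c}|}\;x_h\,\langle\mathbf e_i,a_h^{c,0}\rangle_0,
\qquad F=\frac1m\sum_iF_i .
$$

**Lemma 3.** *(i) Each $\nabla F_i$ is $4\beta$-Lipschitz.*

*(ii) $F(0)-\inf F\le C\Lambda^3W_0$. Also, $\langle\nabla F(X),X\rangle\ge2\|X\|^2-C'$ for some $C'$ depending on the tree.*

*(iii) If all leaf coordinates of $P(X)$ vanish, then $\|\nabla F(X)\|\ge1/12$.*

*Proof.* (i) Task $i$ has at most one bilinear term per node, and different nodes use orthogonal variables. Since $\|\mathbf e_i\|_0=\sqrt2$, each term has Hessian norm $\sqrt2\,m/(\lambda_{|h|}\sqrt{K_h}\,|A_{h,c}|)\le\sqrt2$.

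(ii) Let $\bar{\mathbf e}_{h,c}$ be the uniform probability vector on $A_{h,c}$, so that $1\le\|\bar{\mathbf e}_{h,c}\|_0\le\sqrt2$. Then $F(X)=B(X)-\frac12\langle X,MX\rangle$, where $M$ is self-adjoint and

$$
\tfrac12\langle X,MX\rangle=\sum_{h,c}\frac{\lambda_{|h|}}{K_h}\,x_h\langle\bar{\mathbf e}_{h,c},a_h^{c,0}\rangle_0 .
$$

The wire $a_h^{c,0}$ of $MX$ is $x_h\bar{\mathbf e}_{h,c}/\lambda_{|h|}$. Its scalar at $h$ is $\sum_c\langle\bar{\mathbf e}_{h,c},a_h^{c,0}\rangle_0/(\lambda_{|h|}K_h)$. All its other entries vanish. Hence $\|M\|\le\sqrt2$, $M$ preserves nonnegativity of coordinates, and $\|MP\|^2\le4H$ for $P\in\mathcal K$.

With $P=P(X)$, expanding the quadratic around $P$ gives

$$
F(X)\ge\tfrac\beta4\|X-P\|^2-\langle MP,X-P\rangle-\Phi(P)-\tfrac12\langle P,MP\rangle\ge-C\Lambda^3W_0 .
$$

Also $F(0)\le0$. The second claim holds because $\mathcal K$ is bounded and $\beta-\sqrt2>2$.

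(iii) Let $G=\nabla F(X)$. Then $X=(I-M/\beta)^{-1}(P+G/\beta)$. The Neumann series gives $MX=MP+Z+G'$, where $Z$ has nonnegative coordinates and $\|G'\|\le\|G\|$. Nonnegative vectors have nonnegative inner product in $E$. So the optimality of $P$ gives

$$
\langle\nabla\Phi(P)+MP,\dot P\rangle\le2\|G\|\,\|\dot P\| \tag{7}
$$

for every nonnegative direction $\dot P$ that is feasible at $P$.

From now on, coordinates are those of $P$. Call depth $t$ *full* if $\sum_{|h|=t}x_h^2=1$. If depth $0$ is not full, increasing $x_{\rm root}$ in (7) gives $\|G\|\ge1/2$. Otherwise, since depth $H$ is not full, some depth $t$ is full while depth $t+1$ is not.

Fix $h$ at depth $t$ with $x_h>0$. Call a wire *full* if its norm equals $x_h$; the vectors $z^{I,0}$ are always full. Define *feeds* as follows:

- $x_h\bar{\mathbf e}_{h,c}$ is a feed of $a^{c,0}$;
- a full $a^{c,\ell}$ is a feed of $a^{c,\ell+1}$;
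- if both inputs of a merge term are full, their tensor product divided by $x_h$ is a feed of its output.

By (5), every feed has squared norm at least $x_h^2/2$ in the wire it feeds. Call a wire *stalled* if it has a feed but is not full.

We claim that either the stalled wires at $h$ have total weight at least $1/4$, or some $z^{[K],s}$ with $s\ge q/2$ is full. Let $s(I)$ be the largest $s$ for which $z^{I,s}$ is full. A class $c$ with no stalled wire has $s(\{c\})=q$. An interval with no stalled wire has $s(I)\ge(s(I')+s(I'')-1)/2$. A stalled wire weakens the corresponding bound by at most $q$. Multiply these bounds by $|I|/K$ and sum them. If the stalled weight is below $1/4$, then

$$
s([K])\ge q-\tfrac12\log_2K-q/4>q/2,
$$

which proves the claim.

Now build $\dot P$. On each stalled wire at depth $t$, let it equal one feed. Whenever some $z_h^{[K],s}$ with $s\ge q/2$ is full, choose one and let $\dot x_{hJ}$ be its $J$-th entry. Set all other entries to zero. This direction is nonnegative and feasible. By the claim,

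$$
S:=\sum_{|h|=t}\Big(\sum_{e\text{ at }h}p_e\|\dot P_e\|_e^2+\sum_J\dot x_{hJ}^2\Big)\ge\sum_{|h|=t}\frac{x_h^2}8=\frac18 .
$$

The chosen feeds and exits contribute $\lambda_tS$ to the left side of (7), and all other contributions are nonnegative. Since $\|\dot P\|\le2\lambda_t\sqrt S$, we get $\|G\|\ge\sqrt S/4>1/12$. ∎

#### Step 5) Which coordinates an agent can discover

A *signature* is a pair $(h,i)$ of a node and a task. For $h=(J_1,\dots,J_t)$, the coordinate $x_h$ *needs* the signatures $((J_1,\dots,J_{s-1}),i)$ for all $s\le t$ and $i\in J_s$. A wire entry at $h$ with label $J$ needs these, and also $(h,i)$ for all $i\in J$.

Given a set $\mathcal S$ of signatures, call a coordinate *allowed* if all its needs lie in $\mathcal S$, and *forbidden* otherwise. Let $V(\mathcal S)$ be the subspace on which forbidden coordinates vanish. Call $\mathcal S$ *$i$-closed* if it contains $(h,i)$ whenever $x_h$ is allowed.

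**Lemma 4.** *If $X\in V(\mathcal S)$, then $P(X)\in V(\mathcal S)$. If $\mathcal S$ is also $i$-closed, then $\nabla F_i(X)\in V(\mathcal S)$.*

*Proof.* For the first claim, it suffices to show that (6) maps $\mathcal K\cap V(\mathcal S)$ into itself.

Let $P$ lie in this set. We first check that $\nabla\Phi(P)$ is nonpositive at forbidden coordinates. Consider a forbidden scalar or a forbidden entry of a Euclidean wire. Each term of its partial derivative has factors whose needs together include its own. One of these factors is forbidden, so the term vanishes.

For a relay wire with $\ell<\Lambda$, the gradient is a positive multiple of

$$
a^{c,\ell-1}+a^{c,\ell+1}-\frac{(\gamma_\ell-\gamma_{\ell+1})\sum_ia_i^{c,\ell+1}}{1+|A_c|\gamma_\ell}\,\mathbf 1,
$$

where $a^{c,-1}=0$. This is nonpositive at forbidden entries.

Next, let $Y$ be nonpositive at forbidden coordinates. With the scalars held fixed, each wire of $\Pi_{\mathcal K}Y$ is the projection of a wire $y$ of $Y$ onto the orthant intersected with a centered ball. It is therefore a nonnegative multiple of the projection $a$ of $y$ onto the orthant. The optimality conditions for $a$ are

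$$
a_i=(y_i-\tau)_+,\qquad \tau=\gamma\sum_i(a_i-y_i),
$$

where $\gamma=\gamma_\ell$ for a relay wire and $\gamma=0$ otherwise. If $\tau<0$, then $a_i>y_i$ for all $i$, which contradicts the formula for $\tau$. So $\tau\ge0$, and forbidden wire entries project to zero.

If $x_h$ is forbidden, then so are all wire entries at $h$. They vanish in the projection, and then $x_h=0$ is feasible and optimal. This proves the first claim.

It follows that $\nabla B(X)\in V(\mathcal S)$. The gradient of task $i$'s bilinear term at $h$ vanishes unless $x_h$ is allowed. In that case it is supported on $x_h$ and on entry $i$ of $a_h^{c,0}$, which is allowed by $i$-closure. ∎

Fix a graph, a placement and a number of rounds $R$. Let $\mathcal S_{i,0}$ be the smallest $i$-closed set. Let $\mathcal S_{i,r}$ be the smallest $i$-closed set containing $\mathcal S_{i,r-1}$ and the sets of all neighbors at round $r-1$. Put $\mathcal S_*=\bigcup_i\mathcal S_{i,R}$.

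A signature $(h,i)$ originates only at the holder of task $i$ and spreads one hop per round. Suppose a leaf $(J_1,\dots,J_H)$ is allowed by $\mathcal S_*$, and choose $i_t\in J_t$. Along this branch, the signature of $i_{t+1}$ is created only after that of $i_t$ has reached it. So the leaf has length at most $R$.

If every leaf is longer than $R$, Lemmas 3 and 4 therefore give

$$
\|\nabla F(X)\|\ge1/12\quad\text{for all }X\in V(\mathcal S_*). \tag{8}
$$

#### Step 6) Flattening near invariant subspaces

An arbitrary query lies only *near* these subspaces. The next lemma makes small deviations invisible. Write $\Pi_V$ for the orthogonal projection onto $V$, and $d(X,V)$ for the distance to $V$.

**Lemma 5.** *Let $\varphi$ on $E$ be $a$-strongly convex and $3a$-smooth. Let $\mathcal V$ be a finite family of subspaces that contains $E$, is closed under intersection, and satisfies $\nabla\varphi(V)\subseteq V$ for all $V\in\mathcal V$. For every $\delta>0$, there are $\rho>0$ and a convex $6a$-smooth $\tilde\varphi$ such that $\varphi\le\tilde\varphi\le\varphi+\delta$ and*

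$$
\tilde\varphi(X)=\tilde\varphi(\Pi_VX)\quad\text{whenever }V\in\mathcal V\text{ and }d(X,V)\le\rho .
$$

*Proof.* Scale so that $a=1$. Using convex conjugates, put $\psi=(\varphi^*-\frac1{12}\|\cdot\|^2)^*$. Then $\psi$ is 1-strongly convex and 6-smooth. Moreover, $\varphi=\mathrm{env}\,\psi$, where

$$
\mathrm{env}\,\psi(X)=\min_Y\{\psi(Y)+3\|X-Y\|^2\}.
$$

Conjugation preserves invariant subspaces. Indeed, for $Y\in V$, the minimizer of $\varphi-\langle Y,\cdot\rangle$ over $V$ has $\nabla\varphi=Y$. Hence $\nabla\psi(V)\subseteq V$, and

$$
\tfrac12d(X,V)^2\le\psi(X)-\psi(\Pi_VX)\le3\,d(X,V)^2 . \tag{9}
$$

Since $E$ is finite-dimensional and $\mathcal V$ is finite, some $C_0\ge1$ satisfies $d(X,V\cap V')\le C_0(d(X,V)+d(X,V'))$ for all $X$ and all $V,V'\in\mathcal V$. Define

$$
\delta_V=\delta\,(13C_0^2)^{-\dim V},\qquad \rho=\sqrt{\delta_E/3},\qquad
\theta_V(X)=\max_{V'\in\mathcal V,\ V'\subseteq V}\{\psi(\Pi_{V'}X)+\delta_{V'}\}.
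$$

Set $\tilde\varphi=\mathrm{env}\,\theta_E$. It is convex and 6-smooth. Since $\psi\le\theta_E\le\psi+\delta$, it lies between $\varphi$ and $\varphi+\delta$.

We claim that $\theta_E(X)=\theta_V(X)$ when $d(X,V)\le\rho$. By (9), the term for $V$ is at least $\psi(X)$. Suppose that the term for some $V'\not\subseteq V$ is also at least $\psi(X)$. Then $d(X,V')^2\le2\delta_{V'}$, so $d(X,V\cap V')\le2C_0\sqrt{\delta_{V'}}$. As $V\cap V'$ has smaller dimension than $V'$, its term is at least

$$
\psi(X)-12C_0^2\delta_{V'}+13C_0^2\delta_{V'}\ge\psi(X)+\delta_{V'} .
$$

This dominates the term for $V'$ and proves the claim.

The function $\theta_V$ depends only on $\Pi_VX$. So the minimizer $Y$ defining $\mathrm{env}\,\theta_V(X)$ has $Y-X\in V$, and $d(Y,V)\le\rho$. We have $\theta_E\ge\theta_V$ everywhere, with equality at $Y$. Thus $\tilde\varphi(X)=\mathrm{env}\,\theta_V(X)$, which depends only on $\Pi_VX$. ∎

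#### Step 7) Proof of Proposition 1

*The instance.* Let $\varphi_i=4\beta\|\cdot\|^2-F_i$, shifted by a constant so that it is nonnegative. Apply Lemma 5 with $a=4\beta$ and with the family of coordinate subspaces invariant under $\nabla F_i$.

The difference $\tilde\varphi_i-\varphi_i$ is $36\beta$-smooth and takes values in $[0,\delta]$. Its gradient therefore has norm at most $\sqrt{72\beta\delta}$. Choose $\delta\le1$ so that this is at most $1/100$. Take a common radius $\rho\le1/(400\beta)$.

Let $U:E\to\mathbb R^d$ be a uniformly random linear isometry. Let $\chi$ be a fixed smooth nonincreasing function that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define

$$
\hat F_i(x)=4\beta\|x\|^2-\chi(\|x\|/r_0)\,\tilde\varphi_i(U^*x),\qquad \hat F=\frac1m\sum_i\hat F_i .
$$

Choose $r_0$ large, independently of $d$. On the ball of radius $2r_0$ we then have $\tilde\varphi_i\le C\beta r_0^2$ and $\|\nabla\tilde\varphi_i\|\le C\beta r_0$, so each $\hat F_i$ is $C\beta$-smooth. Since $\tilde\varphi_i\ge0$, Lemma 3(ii) gives $\hat F(0)-\inf\hat F\le C\Lambda^3W_0$.

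Lemma 3(ii) and $\chi'\le0$ also give $\langle\nabla\hat F(x),x\rangle\ge\|x\|^2-C'-1$. Hence $\|\nabla\hat F(x)\|\ge1$ when $\|x\|>r_0$. If $\|x\|\le r_0$ and $d(U^*x,V(\mathcal S_*))\le\rho$, then (8) gives

$$
\|\nabla\hat F(x)\|\ge\tfrac1{12}-\tfrac2{100}>\tfrac1{20}. \tag{10}
$$

*An idealized run.* Fix the algorithm's random seed. After round $r$, answer the holder of task $i$ using $\tilde\varphi_i(\Pi_VU^*x)$ in place of $\tilde\varphi_i(U^*x)$, where $V=V(\mathcal S_{i,r})$. These answers depend on $U$ only through $U|_V$. The subspace $V$ contains the earlier subspaces of this agent and of its neighbors. By induction, its queries also depend only on $U|_V$. Likewise, $\bar x$ depends only on the restriction of $U$ to $V(\mathcal S_*)$.

Given $U|_V$, the restriction of $U$ to $V^\perp$ is a uniform isometry into $(UV)^\perp$. So any such point $x$ with $\|x\|\le2r_0$ satisfies

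$$
\mathbb E\big[d(U^*x,V)^2\,\big|\,U|_V\big]\le\frac{4r_0^2\dim E}{d-\dim E}.
$$

There are at most $mQ+1$ such points. For large $d$, with probability at least $1/2$, all their distances are below $\rho$.

On this event, Lemmas 4 and 5 show that the true and idealized functions agree near every query. Queries of norm above $2r_0$ do not involve $U$ at all. The two runs therefore coincide, and (10) together with the bound outside the ball gives $\|\nabla\hat F(\bar x)\|\ge1/20$. The choice of $d$ does not depend on the graph or the placement.

*Scaling.* Let $\beta'=C\beta$ bound the smoothness of the $\hat F_i$, and put $s=40\beta'\sqrt\epsilon/L$. Define

$$
f_i(x,y)=\frac{Ls^2}{\beta'}\hat F_i(x/s),\qquad g_i(x,y)=\frac\mu2\|y\|^2 .
$$

Each $f_i$ is $L$-smooth, and the initial gap is at most $C\Lambda^6W_0\,\epsilon/L\le\Delta$. So Assumption 1 holds. With probability at least $1/2$, we have $\|\nabla l(\bar x)\|\ge2\sqrt\epsilon$. This proves Proposition 1 and Theorem 2. ∎

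#### Step 8) Proofs of the corollaries

The hard distribution does not depend on the placement. Averaging over placements therefore yields a fixed task family on which the algorithm fails under random placement. Corollary 1 now follows from Theorem 2 with $(n,\kappa)=(m,1)$, Theorem 1(a), and $D\le m\bar D$.

On a lattice, $\bar D(n)=\Theta(n^{1/\nu})$ for $n\ge2$. In the Hilbert ordering, consecutive blocks of $2^{\nu r}$ vertices fill adjacent cubes of side $2^r$, so $\omega(n)=O(n^{1/\nu})$ [23]. The middle term of Theorem 1(b) is then $O(T)$ for $\nu\ge2$ and $O(Tk)=O(m)$ for $\nu=1$. Theorem 1 gives the upper bounds of Corollary 2.

We prove the three terms of the lower bound separately.

*The term $m^{1/\nu}$.* Take scalar tasks $l_i(x)=\frac L2x^2$, except that $l_1(x)=\frac L2x^2-mbx$, where $b=\pm\sqrt{2L\Delta}$ has a random sign. An agent more than $R$ hops from task 1 cannot learn the sign, so its output has $\mathbb E|l'(x_i)|^2\ge2T\epsilon$.

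If $R$ is below a small multiple of $m^{1/\nu}$, this applies to at least half of the agents. Definition 1 implies $\frac1m\sum_i\mathbb E|l'(x_i)|^2\le2(1+L^2)\epsilon$, which is a contradiction for large $T$.

*The term $T$.* If $T=\tilde O(1)$, the first term suffices. Otherwise apply Proposition 1 to single-class questions that alternate between two fixed disjoint sets of $\Theta(m)$ tasks. Each question has constant price, and consecutive answers are distinct. This gives $\tilde\Omega(T)$ under every placement. It also gives $\tilde\Omega(m^{1/\nu}T)$ when the two sets are placed far apart.

*The last term.* Let $C_1$ be the constant in the hypothesis of Theorem 2, and put $T'=T/(16C_1\Lambda^9)$. If $T'\ge m/8$, use $(n,\kappa)=(m,1)$.

Otherwise let $\kappa$ be the power of two in $[m/T',2m/T')$, and let $n=\lfloor T'/\sqrt\kappa\rfloor$. Then $W\le2T'$ and $n\kappa\le\sqrt{2mT'}\le m/2$. If $n<2$, then $T/k=\tilde O(1)$ and the first term suffices. If $n\ge2$, then $n=\tilde\Theta(T/k)$ and $n\kappa=\tilde\Theta(m/k)$, so Theorem 2 gives

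$$
R^*=\tilde\Omega\Big(\frac Tk\Big(\frac mk\Big)^{1/\nu}\Big).\qquad∎
$$

## VI. Conclusion

Random placement lets an algorithm lay out its sampling schedule along the network. This saves a polynomial number of rounds while there are more agents than iterations. Beyond that point, a fixed nonconvex objective can use the algorithm's own progress to force long trips. The average distance of the graph then multiplies the round complexity, whatever the placement. In both regimes, local lower-level problems add only samples, and the sample exponent $3/2$ of DIAMOND is retained.

Two questions remain open. One is whether the lower bound holds in polynomial dimension. The other is the optimal rate on irregular graphs when $T<m$.
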